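# A NECESSARY AND SUFFICIENT CONDITION FOR LOWER SAMPLING INEQUALITIES AT RANDOM POINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how many i.i.d. samples are needed for a lower $L^2$ sampling inequality on a function space of dimension $D$. For failure probability $1/D$ and $D\to\infty$, we answer this up to constant factors, with no assumption on the space or the sampling measure. For trigonometric polynomials with arbitrary frequencies and uniform samples, $O(D)$ points suffice if and only if, for some $c>0$, every polynomial keeps a fraction $c$ of its energy outside every set of measure at most $c(\log D)/D$. For spaces contained in $L^4$, we prove a lower bound with sharp constants for the smallest singular value, and we bound the condition number after some samples are discarded. As an application, for trigonometric polynomials with frequencies in a cube of dimension $d\ge 8\log\log D$, the smallest eigenvalue converges to the Marchenko–Pastur edge at every fixed oversampling ratio.

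## 1. INTRODUCTION

Least squares recovery of a function $p$ from its values at $x_1,\dots,x_r$ is stable under noise when $\frac1r\sum_j|p(x_j)|^2\ge a\|p\|_2^2$ on the whole model space, with $a$ not too small. In several variables this is hard to verify for a given set of points. Bass and Gröchenig [5] therefore studied random points. They proved a universal sampling theorem for finite-dimensional spaces of continuous functions on a compact set, but its constants do not identify the number of samples required.

Two kinds of sufficient conditions have been found since. If the space has dimension $D$ and a uniformly bounded orthonormal basis, then $O(D\log D)$ samples suffice [11, 15, 23, 25]; see [13] for a recent survey. If $\|p\|_4^4\le L\|p\|_2^4$ on the space, then $O(LD)$ samples suffice [22, 24]; see [18] for weaker moment conditions. Neither condition is necessary. Tropp [26] compares the smallest eigenvalue with that of a Gaussian matrix, up to an error of order $\sqrt{rL\log D}$, but the Gaussian matrix must then be analyzed case by case. The inequalities from free probability in [3, 8] require small summands, whereas for $r\asymp D$ one summand is comparable in norm to the expected sum.

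We have three aims.

(a) Find a condition that is necessary and sufficient in every space.

(b) Obtain constants that remain useful when $r/D$ is close to $1$.

(c) Decide when trigonometric polynomials need the factor $\log D$.

**Description of Results.** Let $(S,\nu)$ be a probability space, and let $\mathcal B$ be the complex span of orthonormal functions $e_1,\dots,e_D\in L^2(\nu)$. Let $x_1,x_2,\dots$ be independent with law $\nu$. Put $\mathcal U=(e_k(x_j))_{j\le r,\,k\le D}$ and $\mathcal T_r=\mathcal U^*\mathcal U$. The best lower sampling constant is

$$\lambda_r=\lambda_{\min}(\mathcal T_r)=\min_{p\in\mathcal B,\ \|p\|_2=1}\ \sum_{j=1}^r|p(x_j)|^2 .$$

Write $K(x)=\sum_k|e_k(x)|^2$. For $t,\ell>0$ define the deterministic quantity

$$m_\ell(t)=\min_{p\in\mathcal B,\ \|p\|_2=1}\ \int_{\{K\le t\}}\min\{|p|^2,\ t/\ell\}\,d\nu .$$

Our main theorem bounds the lower tail of $\lambda_r$ from both sides in terms of this function.

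**Theorem 1.1.** *Let $D\ge2$, $r\in\mathbb N$, $\ell>0$, $0<\varepsilon<1$, and $C_\varepsilon=(6/\varepsilon)^3$. Then*

$$\mathbb P\Big(\frac{\lambda_r}{r}<m_\ell(r/C_\varepsilon)-\varepsilon\Big)\le De^{-\ell},\tag{1}$$

$$\mathbb P\Big(\frac{\lambda_r}{r}\le m_\ell(C_\varepsilon r)+\varepsilon\Big)\ge\frac{\varepsilon}{5}\,e^{-\ell}.\tag{2}$$

The two probabilities differ by the factor $5D/\varepsilon$. For failure probabilities that are polynomially small in $D$, this affects only the constant in the sample size.

**Corollary 1.2.** *Let $\mathcal B_n\subset L^2(\nu_n)$ be spaces of dimensions $D_n\to\infty$, and let $r_n\in\mathbb N$. The following are equivalent.*

*(i) There are $a>0$ and $C\in\mathbb N$ such that, for all large $n$ and $r=Cr_n$, we have $\lambda_r\ge ar$ with probability at least $1-1/D_n$.*

*(ii) There is $c>0$ such that, for all large $n$, all $p\in\mathcal B_n$, and all measurable $E$ with $\nu_n(E)\le c(\log D_n)/r_n$,*

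$$\int_{\{K_n\le r_n/c\}\setminus E}|p|^2\,d\nu_n\ge c\,\|p\|_2^2 .$$

Thus there are only two obstructions. A function may concentrate on a set that the samples can miss, or on the set where $K$ is much larger than the number of samples. For trigonometric polynomials with any frequency set and uniform samples we have $K\equiv D$. Taking $r_n=D_n$ then gives the criterion stated in the abstract.

**Sharp Constants and the Condition Number.** Suppose that $\mathcal B\subset L^4(\nu)$, and set

$$V=\max_{\|p\|_2=1}\int K|p|^2\,d\nu,\qquad L=\max_{\|p\|_2=1}\int|p|^4\,d\nu .$$

By the Cauchy–Schwarz inequality, $1\le L\le V\le\min\{LD,\ \sup K\}$.

**Theorem 1.3.** *If $\mathcal B\subset L^4(\nu)$, $r\in\mathbb N$ and $\ell>0$, then with probability at least $1-2De^{-\ell}$*

$$\sqrt{\lambda_r}\ \ge\ \sqrt r-\sqrt V-\sqrt{L\ell}.$$

This has the form of the classical bound for Gaussian matrices [14]. It gives the sample size $O(V+L\log D)$, which contains both sample sizes recalled above. Neither the coefficient of $\sqrt V$ nor that of $\sqrt{L\ell}$ can be reduced.

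With so few samples the largest eigenvalue can be much larger than $r$. This can be repaired by discarding samples.

**Theorem 1.4.** *Let $\mathcal B\subset L^4(\nu)$, $r\in\mathbb N$ and $\ell>0$, and suppose that $\mu=6(\sqrt V+\sqrt{L\ell})/\sqrt r<1$. With probability at least $1-2De^{-\ell}$ there is a set $J\subseteq\{1,\dots,r\}$ such that*

$$(1-\mu)r\|p\|_2^2\le\sum_{j\in J}|p(x_j)|^2\le(1+\mu)r\|p\|_2^2\qquad\text{for all }p\in\mathcal B.$$

*The normal equations of the retained samples then have condition number at most $(1+\mu)/(1-\mu)$. If $K\equiv D$, at most $\mu r$ samples are discarded.*

For a finite set $\Gamma\subset\mathbb Z^d$, let $\mathcal P_\Gamma$ be the span of the functions $e^{2\pi ik\cdot x}$, $k\in\Gamma$, with Lebesgue measure on $[0,1]^d$. The space $\mathcal P_M$ of [5] corresponds to $\Gamma=\{-M,\dots,M\}^d$, $M\ge1$.

**Theorem 1.5.** *Consider a sequence of spaces $\mathcal P_\Gamma$, in which $d$ may vary, with $D\to\infty$ and $L\log D=o(D)$. If $r/D\to\alpha\in[1,\infty)$, then*

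$$\lambda_r/D\to(\sqrt\alpha-1)^2\qquad\text{in probability.}$$

*The hypothesis on $L$ holds for $\mathcal P_M$ when $d\ge8\log\log D$. It also holds when $k_1+k_2=k_3+k_4$ has $o(D^3/\log^4D)$ solutions in $\Gamma$.*

The limit is the same as for matrices with i.i.d. entries [2]. Chafaï and Tikhomirov [10] obtained it for i.i.d. rows under a tail condition on all projections, which implies uniform integrability of $|p|^2$ over the unit sphere. For $\mathcal P_M$, a Marchenko–Pastur limit for the bulk of the spectrum as $d\to\infty$ appears in [21].

Our proofs combine three known ideas: trace exponentials [1, 25], rank-one updates of a barrier [6, 24], and Lehner's variational formula for the edge of a free semicircular operator [19]. Kathuria [17] has used regularizations of Lehner's formula as potentials in discrepancy theory, and [4] derives Gaussian norm bounds from a deformation of it. We place Lehner's expression inside a trace exponential and minimize. The first-order condition at the minimizer then controls the effect of a new sample. For Theorem 1.1 we also shift the resolvent by an amount that depends on the point, which removes all moment assumptions.

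Section 2 contains the matrix inequalities that we use. Sections 3 and 4 prove Theorem 1.1 and Corollary 1.2. Section 5 proves Theorems 1.3 and 1.4. Section 6 proves Theorem 1.5 and gives further examples.

## 2. SAMPLING MATRICES AND TRACE EXPONENTIALS

Let $X_j=(\overline{e_k(x_j)})_{k\le D}\in\mathbb C^D$, and let $X$ have the same law. If $p=\sum_k v_ke_k$, then $p(x_j)=X_j^*v$. Hence

$$\mathcal T_r=\sum_{j\le r}X_jX_j^*,\qquad \mathbb E\,XX^*=I,\qquad |X_j|^2=K(x_j).$$

In Sections 2–5 the letters $x,y$ without subscripts denote vectors in $\mathbb C^D$. We write $\preceq$ for the semidefinite order, and $\rho(x)=x^*\rho x$ for a matrix $\rho$.

**Lemma 2.1.** *Let $H,Z$ be Hermitian and $\rho=e^H/\operatorname{tr}e^H$.*

*(a) If $Z\succeq0$, then $\operatorname{tr}e^{H+Z}\ge\operatorname{tr}e^H$.*

*(b) The function $\log\operatorname{tr}e^H$ is convex in $H$, with gradient $\rho$.*

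*(c) $\operatorname{tr}e^{H+Z}\le\operatorname{tr}e^H\cdot\operatorname{tr}(\rho e^Z)$.*

*(d) If $Z\succeq0$, then*

$$\operatorname{tr}e^{H-Z}\le\operatorname{tr}e^H\Big(1-\frac{\operatorname{tr}\rho Z}{1+\|Z\|}\Big).$$

*Proof.* Parts (a)–(c) are standard, (c) being the Golden–Thompson inequality; see [9]. Part (d) follows from (c), because $e^{-z}\le 1-z/(1+z)\le 1-z/(1+\|Z\|)$ for $0\le z\le\|Z\|$. ∎

If $B\succ0$ and $G=B^{-1}$, the Sherman–Morrison formula gives

$$(B\pm yy^*)^{-1}=G\mp\frac{Gyy^*G}{1\pm y^*Gy}.\tag{3}$$

For the lower sign we require $y^*Gy<1$, which is equivalent to $B-yy^*\succ0$.

REMARK: Each potential $\Psi(A)$ below is a minimum of trace exponentials. By part (a), $\log\Psi$ is Lipschitz in $A$. We choose minimizers only to prove inequalities for a fixed $A$, so no measurable selection is needed.

## 3. A UNIVERSAL LOWER BOUND

**Theorem 3.1.** *Let $X$ be a random vector in $\mathbb C^D$, and let $k,h>0$ and $\Lambda\ge0$. Suppose that $\mathbb E\,XX^*\preceq I$, that $|X|^2\le k$, and that*

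$$\mathbb E\min\{|X^*v|^2,h\}\ge\Lambda\qquad\text{for all unit vectors }v.\tag{4}$$

*Let $X_1,\dots,X_r$ be independent copies of $X$. For all $N\ge1$ and $\ell>0$, with probability at least $1-De^{-\ell}$,*

$$\lambda_{\min}\Big(\sum_{j\le r}X_jX_j^*\Big)\ge r\Big(\Lambda-\frac3N\Big)-2N^{3/2}k-N^2h\ell .$$

*Proof.* By (4), $\Lambda I\preceq\mathbb E\,XX^*$, and in particular $\Lambda\le1$. Set $s=kN^3$ and $\theta=1/(N^2h)$. Fix $\eta>0$, which will tend to $0$ at the end.

**Step 1. The potential.** For $B\succ0$ and $x\in\mathbb C^D$ let

$$\varphi_B(x)=\min_{c\ge0}\big\{Nc+s\,x^*(B+cI)^{-1}x\big\}.\tag{5}$$

For Hermitian $A$ define

$$H(A,B)=-A+B+\eta(\operatorname{tr}B^{-1})I+\mathbb E\big[\varphi_B(X)XX^*\big],$$

$$\Psi(A)=\min_{B\succ0}\operatorname{tr}e^{\theta H(A,B)}.$$

The function being minimized is continuous, and it tends to infinity when $\|B\|+\|B^{-1}\|\to\infty$. So the minimum is attained. Since $H(A,B)\succeq-A$, and since $H(0,bI)\preceq(b+(sk+\eta D)/b)I$ for every $b>0$,

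$$\Psi(A)\ge e^{-\theta\lambda_{\min}(A)},\qquad \Psi(0)\le D\,e^{2\theta\sqrt{sk+\eta D}}.\tag{6}$$

**Step 2. The first-order condition.** Fix $A$ and a minimizer $B$. Put $G=B^{-1}$ and $\rho=e^{\theta H(A,B)}/\Psi(A)$.

The expression in (5) is convex in $c$, with derivative $N-s|(B+cI)^{-1}x|^2$. Its minimizer $c(x)$ is therefore the least $c\ge0$ at which this derivative is nonnegative. The function $c(x)$ is continuous. Put

$$G_x=(B+c(x)I)^{-1},\qquad u_x=\sqrt s\,G_xx .$$

Then $G_x\preceq G$, and

$$|u_x|^2\le N,\qquad\text{with equality if }c(x)>0.\tag{7}$$

In the definition of $H(A,B')$, replace $\varphi_{B'}(x)$ by $Nc(x)+s\,x^*(B'+c(x)I)^{-1}x$, keeping $c(x)$ fixed. The resulting trace exponential is a smooth function of $B'$. It dominates the original one and agrees with it at $B$, so it too has a minimum at $B$. Its derivative there vanishes in every Hermitian direction $\Delta$. By Lemma 2.1(b), this says that

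$$\operatorname{tr}\rho\Delta-\eta\operatorname{tr}G^2\Delta-\mathbb E\big[\rho(X)\,u_X^*\Delta u_X\big]=0 .$$

Therefore

$$\rho=\eta G^2+\mathbb E\big[\rho(X)\,u_Xu_X^*\big].\tag{8}$$

Taking traces and using (7), we find

$$\mathbb E\big[\rho(X)1_{\{c(X)>0\}}\big]\le1/N.\tag{9}$$

**Step 3. Adding one vector.** Let $|y|^2\le k$. We always have $\Psi(A+yy^*)\le\Psi(A)$. Suppose now that $c(y)=0$. By (7), $s|Gy|^2\le N$, so for every $x$

$$y^*G_xy\le y^*Gy\le\sqrt{kN/s}=1/N .$$

Use $c=c(x)$ in the definition of $\varphi_{B+yy^*}(x)$. By (3),

$$\varphi_{B+yy^*}(x)\le\varphi_B(x)-\frac{f(x,y)}{1+1/N},\qquad f(x,y):=\min\{|y^*u_x|^2,\ Nh\}.$$

Since also $\operatorname{tr}(B+yy^*)^{-1}\le\operatorname{tr}B^{-1}$, we get

$$H(A+yy^*,B+yy^*)\preceq H(A,B)-\frac{\mathbb E[f(X,y)XX^*]}{1+1/N}.$$

The subtracted matrix is positive semidefinite and has norm at most $Nh=1/(N\theta)$. Lemma 2.1(d) now yields, whether or not $c(y)=0$,

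$$\frac{\Psi(A+yy^*)}{\Psi(A)}\le1-\frac{\theta}{(1+1/N)^2}\,1_{\{c(y)=0\}}\,\mathbb E\big[\rho(X)f(X,y)\big].\tag{10}$$

**Step 4. Averaging.** Let $X'$ be an independent copy of $X$, and put

$$W=\mathbb E\big[1_{\{c(X')=0\}}\,\rho(X)f(X,X')\big]\ge0 .$$

By (7) we have $Nh\ge|u_x|^2h$. So (4) gives $\mathbb Ef(x,X')\ge\Lambda|u_x|^2$, and

$$\mathbb E\big[1_{\{c(X')=0\}}f(x,X')\big]\ge\Lambda|u_x|^2-\mathbb E\big[1_{\{c(X')>0\}}|u_x^*X'|^2\big].$$

Multiply by $\rho(x)$, average over $x$, and use (8) in both terms. This gives

$$W\ge\Lambda(1-\eta\operatorname{tr}G^2)-\mathbb E\Big[1_{\{c(X')>0\}}\big(\rho(X')-\eta|GX'|^2\big)\Big].$$

We have $\Lambda\operatorname{tr}G^2\le\mathbb E|GX'|^2$. With (9) and (7) we obtain

$$W\ge\Lambda-\frac1N-\eta\,\mathbb E\big[1_{\{c(X')=0\}}|GX'|^2\big]\ge\Lambda-\frac1N-\frac{\eta N}{s}.$$

Since $W(1+1/N)^{-2}\ge\min\{W,1\}-2/N$, averaging (10) shows that

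$$\mathbb E\,\Psi(A+XX^*)\le\Psi(A)\exp\Big(-\theta\Big(\Lambda-\frac3N-\frac{\eta N}s\Big)\Big).$$

**Step 5. Conclusion.** The last inequality holds for every $A$. Apply it $r$ times, use (6), and let $\eta\to0$. For $T=\sum_{j\le r}X_jX_j^*$ we get

$$\mathbb E\,e^{-\theta\lambda_{\min}(T)}\le D\exp\big(2\theta N^{3/2}k-\theta r(\Lambda-3/N)\big).$$

Markov's inequality finishes the proof. ∎

*Proof of (1).* Let $N=6/\varepsilon$, $k=r/N^3$ and $h=k/\ell$. The vector $X1_{\{|X|^2\le k\}}$ satisfies (4) with $\Lambda=m_\ell(r/C_\varepsilon)$, and this truncation can only decrease $\mathcal T_r$. The loss in Theorem 3.1 is $r(3N^{-1}+2N^{-3/2}+N^{-1})\le\varepsilon r$. ∎

## 4. THE CONVERSE AND THE CRITERION FOR THE SAMPLE SIZE

We start from a function that attains $m_\ell(t)$ and condition the samples to miss the set where it is large. A small correction then makes it nearly vanish at the samples with $K>t$.

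*Proof of (2).* **Step 1. Large $\ell$.** Suppose that $\ell\ge r\log(3/\varepsilon)$. Let $v$ be uniform on the unit sphere of $\mathbb C^2\subseteq\mathbb C^D$, independently of $X$. Let $R$ be the squared length of the projection of $X$ onto $\mathbb C^2$. Given $X$, the variable $|X^*v|^2$ is uniform on $[0,R]$. Since $\mathbb ER=2$, Jensen's inequality gives

$$\mathbb P(|X^*v|^2\le\varepsilon)\ge\mathbb E\frac{\varepsilon}{\varepsilon+R}\ge\frac\varepsilon3 .$$

The bound $\varepsilon/3$ therefore holds for some fixed $v$. Hence $\mathbb P(\lambda_r\le\varepsilon r)\ge(\varepsilon/3)^r\ge e^{-\ell}$, which proves (2) in this case.

**Step 2. Conditioning.** Now let $\ell<r\log(3/\varepsilon)\le2r/\varepsilon$. Put $t=C_\varepsilon r$, $h=t/\ell$ and $m=m_\ell(t)\le1$. Then $1/h\le\varepsilon/108$.

Let the unit vector $v$ attain $m$. Since $\mathbb P(|X^*v|^2>h)\le1/h$, the event that $|X_j^*v|^2\le h$ for all $j\le r$ has probability at least

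$$(1-1/h)^r\ge e^{-2r/h}\ge e^{-\ell}.$$

For the rest of the proof we condition on this event. The $X_j$ remain i.i.d. With $b=(1-1/h)^{-1}\le1+\varepsilon/100$ and $\chi_j=1_{\{|X_j|^2>t\}}$, they satisfy

$$\mathbb E\,X_jX_j^*\preceq bI,\qquad\mathbb E\big[(1-\chi_j)|X_j^*v|^2\big]\le bm .$$

It suffices to show that $F=\{\lambda_r\le(m+\varepsilon)r\}$ has conditional probability at least $\varepsilon/5$.

**Step 3. A test vector.** Define

$$z_j=\chi_j\frac{X_jX_j^*v}{|X_j|^2},\qquad z=\sum_{j\le r}z_j,\qquad u=v-z,$$

where $z_j=0$ if $\chi_j=0$. Then $\mathbb E|z_j|^2\le b/t$ and $|\mathbb Ez_j|\le b/t$. Put $\zeta=rb/t\le\varepsilon/200$. By independence,

$$|\mathbb Ez|\le\zeta,\qquad\mathbb E|z|^2\le\zeta+\zeta^2\le2\zeta,$$

and the same bounds hold for $z-z_j$. We have

$$X_j^*u=(1-\chi_j)X_j^*v-X_j^*(z-z_j),$$

and $z-z_j$ is independent of $X_j$. Expanding the square gives

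$$\mathbb E|X_j^*u|^2\le bm+2b\zeta+2b\zeta\le m+0.04\,\varepsilon .\tag{11}$$

On the other hand, $\mathbb E|u|^2\ge1-2\zeta$ and $|u|^2\le2+2|z|^2$, so

$$\mathbb E\big[1_{F^c}|u|^2\big]\ge1-6\zeta-2\,\mathbb P(F).$$

On $F^c$ we have $\sum_j|X_j^*u|^2\ge(m+\varepsilon)r|u|^2$. Comparison with (11) gives

$$(m+\varepsilon)\big(1-0.03\,\varepsilon-2\,\mathbb P(F)\big)\le m+0.04\,\varepsilon .$$

Since $m+\varepsilon\le2$, it follows that $4\,\mathbb P(F)\ge0.9\,\varepsilon$. ∎

*Proof of Corollary 1.2.* Assume (ii), so that $c\le1$. Put $\ell=2\log D_n$ and $t=2r_n/c$. For $\|p\|_2=1$, the set $E=\{|p|^2>t/\ell\}$ has measure at most $c(\log D_n)/r_n$. Hence $m_\ell(t)\ge c$. Since $m_\ell$ is nondecreasing, (1) with $\varepsilon=c/2$ gives (i) for $a=c/2$ and any integer $C\ge2C_\varepsilon/c$.

Assume (i), where we may take $a\le1$. Put $\varepsilon=a/2$, $\ell=\frac12\log D_n$ and $t=C_\varepsilon Cr_n$. For large $n$ the right side of (2) exceeds $1/D_n$. So the event in (2) meets the event in (i), and $m_\ell(t)\ge a/2$. A set of measure at most $a\ell/(4t)$ contributes at most $a/4$ to the integral that defines $m_\ell(t)$. Thus (ii) holds with $c=a/(8C_\varepsilon C)$. ∎

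REMARK: Theorem 1.1 concerns only the smallest eigenvalue. It does not determine the leading constant in the sample size. Because of the factor $D$ in (1), it also does not characterize the sample size for a fixed failure probability such as $1/2$.

## 5. SHARP CONSTANTS AND CONDITION NUMBERS

In this section $\mathcal B\subset L^4(\nu)$. Define the linear map

$$\mathcal S(Z)=\mathbb E\big[(X^*ZX)\,XX^*\big].$$

It preserves the semidefinite order, and $\operatorname{tr}Z'\mathcal S(Z)=\operatorname{tr}Z\mathcal S(Z')$. Moreover,

$$I\preceq\mathcal S(I)\preceq VI,\qquad\|\mathcal S(uu^*)\|\le L|u|^2.\tag{12}$$

The last bound is the Cauchy–Schwarz inequality applied to $\mathbb E\,|X^*u|^2|X^*v|^2$.

For $\theta,\sigma>0$ let

$$\Psi_\sigma(A)=\min_{B\succ0}\operatorname{tr}\exp\theta\big(-A+B+\sigma^2\mathcal S(B^{-1})\big).$$

The minimum is attained, because $\operatorname{tr}\mathcal S(B^{-1})\ge\operatorname{tr}B^{-1}$. As in (6),

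$$\Psi_\sigma(A)\ge e^{-\theta\lambda_{\min}(A)},\qquad\Psi_\sigma(0)\le De^{2\theta\sigma\sqrt V}.\tag{13}$$

**Lemma 5.1.** *Let $a>0$ and $\tau=\sigma+a^2/(2\sigma)$. For every Hermitian $A$,*

$$\mathbb E\,\Psi_\sigma(A+XX^*)\le\Psi_\tau(A)\exp\big(-\theta(2a-a^2-a^2\theta L)\big).$$

*Proof.* Let $B$ attain $\Psi_\sigma(A)$, let $G=B^{-1}$, and let $\rho$ be the corresponding matrix exponential divided by its trace. Differentiating in $B$ gives

$$\rho=\sigma^2G\,\mathcal S(\rho)\,G.\tag{14}$$

Put $\omega=\operatorname{tr}\mathcal S(\rho)G$. Then

$$\mathbb E\rho(X)=1,\qquad\mathbb E\big[\rho(X)X^*GX\big]=\omega,\qquad\sigma^2\,\mathbb E\big[\rho(X)|GX|^2\big]=1,\tag{15}$$

where the last identity is the trace of (14).

Replace $(A,B)$ by $(A+yy^*,B+yy^*)$, and put $q=y^*Gy$. By (3), the exponent decreases by $\theta Y$, where

$$Y=\frac{\sigma^2\mathcal S(Gyy^*G)}{1+q}.$$

By (14) and (12), $\operatorname{tr}\rho Y=\rho(y)/(1+q)$ and $\|Y\|\le\sigma^2L|Gy|^2/(1+q)$. Lemma 2.1(d) gives

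$$\frac{\Psi_\sigma(A+yy^*)}{\Psi_\sigma(A)}\le1-\frac{\theta\rho(y)}{1+q+\theta\sigma^2L|Gy|^2}.$$

Apply Jensen's inequality with the probability weight $\rho(X)$. By (15),

$$\mathbb E\,\Psi_\sigma(A+XX^*)\le\Psi_\sigma(A)\exp\Big(-\frac{\theta}{1+\omega+\theta L}\Big).\tag{16}$$

Next we compare $\Psi_\tau$ with $\Psi_\sigma$. For any $Q\succ0$ we have $(\sigma G-\tau Q^{-1})Q(\sigma G-\tau Q^{-1})\succeq0$. Hence, by (14),

$$\operatorname{tr}\rho\big(Q+\tau^2\mathcal S(Q^{-1})\big)=\operatorname{tr}\mathcal S(\rho)\big(\sigma^2GQG+\tau^2Q^{-1}\big)\ge2\sigma\tau\omega .$$

Similarly, $\operatorname{tr}\rho(B+\sigma^2\mathcal S(G))=2\sigma^2\omega$. The convexity in Lemma 2.1(b) now gives

$$\Psi_\tau(A)\ge\Psi_\sigma(A)\,e^{2\theta\sigma(\tau-\sigma)\omega}=\Psi_\sigma(A)\,e^{\theta a^2\omega}.$$

Combine this with (16), and use $1/z\ge2a-a^2z$ for $z=1+\omega+\theta L$. The terms containing $\omega$ cancel. ∎

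*Proof of Theorem 1.3.* **Step 1.** We first show that, with $\Delta=\sqrt r-\sqrt V-\sqrt{L\ell}-\sqrt{V/r}$,

$$\mathbb P\big(\sqrt{\lambda_r}<\Delta\big)\le De^{-\ell}.\tag{17}$$

We may assume $\Delta>0$. Put $a=\Delta/\sqrt r$ and $\theta=a^{-1}\sqrt{\ell/(rL)}$. Let $\sigma_0=a$ and $\sigma_{j+1}=\sigma_j+a^2/(2\sigma_j)$. Then $\sigma_j^2\ge(j+1)a^2$, and summing the increments gives $\sigma_r\le a(1+\sqrt r)$.

Lemma 5.1 bounds $\mathbb E\Psi_{\sigma_j}(\mathcal T_{r-j})$ in terms of $\mathbb E\Psi_{\sigma_{j+1}}(\mathcal T_{r-j-1})$. After $r$ steps, (13) gives

$$\mathbb E\,e^{-\theta\lambda_r}\le D\exp\theta\Big(2a(1+\sqrt r)\sqrt V-r(2a-a^2-a^2\theta L)\Big).$$

By Markov's inequality, with probability at least $1-De^{-\ell}$,

$$\lambda_r\ge2ar-a^2r-2a(1+\sqrt r)\sqrt V-2a\sqrt{rL\ell}=2a\sqrt r\,\Delta-a^2r=\Delta^2 .$$

**Step 2.** We remove the term $\sqrt{V/r}$. Let $n>r$, and let $\xi$ be a Bernoulli variable with mean $r/n$, independent of $X$. The vector $\sqrt{n/r}\,\xi X$ has second moment matrix $I$ and parameters $nV/r$ and $nL/r$. Apply (17) to $n$ copies of it. Their sampling matrix has the law of $(n/r)\mathcal T_\beta$, where $\beta$ is binomial with parameters $(n,r/n)$ and independent of the $X_j$. Thus

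$$\mathbb P\big(\sqrt{\lambda_\beta}<\sqrt r-\sqrt V-\sqrt{L\ell}-\sqrt{V/n}\big)\le De^{-\ell}.$$

When the mean of a binomial law is an integer, it is also a median [16]. So $\mathbb P(\beta\le r)\ge1/2$. On this event $\lambda_\beta\le\lambda_r$, and the same bound follows for $\lambda_r$ with $2D$ in place of $D$. Now let $n\to\infty$. ∎

For Theorem 1.4 we use two barriers and decide on each sample as it arrives. Online selection with barriers appears in [12].

*Proof of Theorem 1.4.* **Step 1. The potential.** Put $\theta=\frac13\sqrt{\ell/(rL)}$. Since $\mu<1$ and $L\ge1$, we have $\theta<1/3$. Define

$$\Psi(A)=\min_{B_+,B_-\succ0}\ \sum_\pm\operatorname{tr}\exp\theta\big(\pm A+B_\pm+r\,\mathcal S(B_+^{-1}+B_-^{-1})\big).$$

As before, the minimum is attained, $\Psi(A)\ge e^{\theta\|A\|}$, and $\Psi(0)\le2De^{2\theta\sqrt{2rV}}$.

Fix $A$ and a minimizer, and put $G_\pm=B_\pm^{-1}$. Let $\rho_\pm$ be the two matrix exponentials divided by $\Psi(A)$, and let $\rho=\rho_++\rho_-$. Then $\operatorname{tr}\rho=1$, and the first-order conditions are

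$$\rho_\pm=r\,G_\pm\mathcal S(\rho)G_\pm .$$

For a vector $y$ put

$$q_\pm=y^*G_\pm y,\qquad g_\pm=3\theta rL|G_\pm y|^2,\qquad z(y)=q_++q_-+g_++g_- .$$

We have $\operatorname{tr}\mathcal S(\rho)\le V$ and $\operatorname{tr}\mathcal S(\rho)G_\pm^2=(\operatorname{tr}\rho_\pm)/r$. The Cauchy–Schwarz inequality gives $\operatorname{tr}\mathcal S(\rho)G_\pm\le\sqrt{V(\operatorname{tr}\rho_\pm)/r}$. Hence

$$\mathbb E\big[\rho(X)z(X)\big]\le\sqrt{2V/r}+3\theta L.\tag{18}$$

**Step 2. One sample.** Let $w=1$ if $z(y)\le1/2$, and $w=0$ otherwise. Replace $A$ by $A+wyy^*-I$ and $B_\pm$ by $B_\pm\mp wyy^*$. The new matrices $B_\pm$ are positive definite. By (3), the two exponents change by

$$Z_\pm=\theta(\mp I+Y_+-Y_-),\qquad Y_\pm=\frac{wr\,\mathcal S(G_\pm yy^*G_\pm)}{1\mp wq_\pm}\succeq0 .$$

Here

$$\operatorname{tr}\rho Y_\pm=\frac{w\rho_\pm(y)}{1\mp wq_\pm},\qquad 3\theta\|Y_\pm\|\le\frac{wg_\pm}{1\mp wq_\pm}\le1 .$$

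Thus $\|Z_\pm\|\le1$, and

$$e^{Z_\pm}\preceq I+Z_\pm+Z_\pm^2\preceq I+Z_\pm+3\theta^2\big(I+\|Y_+\|Y_++\|Y_-\|Y_-\big).$$

Write $z=z(y)$. We claim that

$$(1+3\theta\|Y_+\|)\operatorname{tr}\rho Y_+\le(1+2z)\rho_+(y),$$

$$(1-3\theta\|Y_-\|)\operatorname{tr}\rho Y_-\ge(1-2z)\rho_-(y).$$

For $w=0$ this holds because $z>1/2$. For $w=1$ it follows from

$$\frac1{1-q_+}\Big(1+\frac{g_+}{1-q_+}\Big)\le\frac1{1-q_+-g_+}\le1+2z,\qquad\frac{1-g_-}{1+q_-}\ge1-z .$$

Lemma 2.1(c) therefore gives

$$\frac{\Psi(A+wyy^*-I)}{\Psi(A)}\le1+\theta\sum_\pm\pm\big(\rho_\pm(y)-\operatorname{tr}\rho_\pm\big)+2\theta z(y)\rho(y)+3\theta^2 .$$

For $y=X$ the sum has mean zero. By (18) and $L\ge1$,

$$\mathbb E\min_{w\in\{0,1\}}\Psi(A+wXX^*-I)\le\Psi(A)\exp\big(2\theta\sqrt{2V/r}+9\theta^2L\big).$$

**Step 3. Conclusion.** Let $A_0=0$ and $A_j=A_{j-1}+w_jX_jX_j^*-I$, where $w_j\in\{0,1\}$ minimizes $\Psi(A_j)$, and $w_j=1$ in case of a tie. Then

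$$\mathbb E\,e^{\theta\|A_r\|}\le2D\exp\big(4\theta\sqrt{2rV}+9r\theta^2L\big).$$

So with probability at least $1-2De^{-\ell}$,

$$\|A_r\|\le4\sqrt{2rV}+6\sqrt{rL\ell}\le\mu r .$$

This is the assertion for $J=\{j:w_j=1\}$. If $K\equiv D$, taking traces gives $|J|\ge(1-\mu)r$. ∎

REMARKS: 1. Let $X$ be $\sqrt D$ times a uniformly chosen coordinate vector. Then $V=L=D$, and $\mathcal T_r$ becomes invertible at the coupon collector threshold $r\sim D\log D$. So the coefficient of $\sqrt{L\ell}$ in Theorem 1.3 is optimal. Theorem 1.5 shows the same for $\sqrt V$.

2. One cannot always take $J=\{1,\dots,r\}$. Let $X$ be as in Remark 1 with probability $1/\log D$, and otherwise uniform on the sphere of radius $\sqrt D$. Then $V=D$ and $L\log D=O(D)$. For $r=CD$ with $C$ fixed, the largest multiplicity of a coordinate vector among the samples tends to infinity in probability. Hence so does $\|\mathcal T_r\|/r$.

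## 6. TRIGONOMETRIC POLYNOMIALS AND OTHER EXAMPLES

For $\mathcal P_\Gamma$ we have $K\equiv D$ and $V=D$, so only $L$ has to be estimated.

**Lemma 6.1.** *Let $\mathcal E$ be the number of solutions of $k_1+k_2=k_3+k_4$ in $\Gamma$. For $\mathcal P_\Gamma$ we have $L\le(D\mathcal E)^{1/4}$. For $\mathcal P_M$ we have $L\le(7/9)^{d/2}D$.*

*Proof.* Let $R(k)$ count the triples in $\Gamma^3$ with $k_1+k_2-k_3=k$. Let $\|p\|_2=1$, and extend the coefficients $a_k$ of $p$ by zero. By the Cauchy–Schwarz inequality,

$$\|p\|_4^4=\sum_{k_1,k_2,k_3\in\Gamma}a_{k_1}a_{k_2}\overline{a_{k_3}}\,\overline{a_{k_1+k_2-k_3}}\le\Big(\sum_kR(k)|a_k|^2\Big)^{1/2}.$$

So $L^2\le\max_kR(k)$. With $F=\sum_{k\in\Gamma}e^{2\pi ik\cdot x}$, the number $R(k)$ is a Fourier coefficient of $F^2\overline F$. Hence $R(k)\le\|F\|_2\|F\|_4^2=\sqrt{D\mathcal E}$.

For the cube, $R$ is a product of $d$ one-dimensional counts. With $n=2M+1\ge3$, each of them is at most $\sum_{|j|\le M}(n-|j|)=(3n^2+1)/4\le7n^2/9$. ∎

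In particular, for all $M$, $d$ and $r$, the Vandermonde-like matrix of $\mathcal P_M$ satisfies

$$s_{\min}(\mathcal U)=\sqrt{\lambda_r}\ge\sqrt r-\sqrt D\,\big(1+(7/9)^{d/4}\sqrt\ell\,\big)$$

with probability at least $1-2De^{-\ell}$.

*Proof of Theorem 1.5.* The two sufficient conditions follow from Lemma 6.1, since $4\log(9/7)>1$. Theorem 1.3 with $\ell=2\log D$ gives $\lambda_r/D\ge(\sqrt\alpha-1)^2-o(1)$ with probability tending to $1$.

For the reverse inequality we verify the Marchenko–Pastur law by the usual resolvent argument. Fix $z>0$, and put

$$G=(\mathcal T_r+zDI)^{-1},\qquad G'=(\mathcal T_{r-1}+zDI)^{-1},$$

$$g=\mathbb E\operatorname{tr}G,\qquad q=X_r^*G'X_r .$$

Computing $\mathbb E\operatorname{tr}\mathcal T_rG$ with (3) gives

$$1-zg=\frac rD\,\mathbb E\frac q{1+q}.$$

By translation invariance, the conditional mean of $q$ given $x_r$ does not depend on $x_r$. It therefore equals $\mathbb E\operatorname{tr}G'=g+O(1/D)$.

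Let $G''$ be $G'$ with the sample $X_j$ omitted, where $j<r$. This omission changes $q$ by at most $|X_j^*G''X_r|^2$. Given the other samples, this quantity has second moment at most $L|G''X_r|^4\le L/(z^4D^2)$. The Efron–Stein inequality, applied conditionally on $x_r$, gives $\operatorname{Var}q\le rL/(z^4D^2)\to0$.

So $g$ converges to the unique positive solution of $1-zg=\alpha g/(1+g)$. This is the Stieltjes transform at $-z$ of the Marchenko–Pastur law with support $[(\sqrt\alpha-1)^2,(\sqrt\alpha+1)^2]$; see [20]. Hence the expected spectral distribution of $\mathcal T_r/D$ converges to that law.

For each $\varepsilon>0$, the number of eigenvalues of $\mathcal T_r/D$ below $(\sqrt\alpha-1)^2+\varepsilon$ thus has mean of order $D$. Omitting one sample changes this number by at most $1$, so its variance is at most $r$. It is therefore positive with probability tending to $1$. ∎

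**Example 1.** *A fixed number of variables.* Fix $d$ and let $M\to\infty$. For every $c>0$, the Dirichlet kernel has all but $o(1)$ of its energy on a cube of measure $c(\log D)/D$. Corollary 1.2 recovers the fact that $O(D)$ samples do not suffice. By Theorems 1.4 and 1.5 the situation changes once $d\ge8\log\log D$. Any fixed oversampling ratio above $1$ then gives a lower sampling inequality, and $O(D)$ samples contain a well-conditioned subset, both with probability tending to $1$.

**Example 2.** *Polynomials on the discrete cube.* Let $\mathcal B$ consist of the polynomials of degree at most $M$ on $\{-1,1\}^d$ with the uniform measure, where $1\le M\le d/10$. Then $K\equiv D$ and $D\ge\binom dM\ge10^M$. Bonami's inequality $\|p\|_4\le3^{M/2}\|p\|_2$ [7] gives $L\le9^M\le D^{0.96}$. By Theorem 1.3, $\sqrt{\lambda_r}\ge\sqrt r-(1+o(1))\sqrt D$ with probability tending to $1$ as $d\to\infty$.

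**Example 3.** *Tensor products.* Let $\mathcal B_1$ be a space of bounded functions that contains the constants and has finite dimension at least $2$. Algebraic polynomials and splines on an interval are examples. Its function $K_1$ is bounded and at least $1$. Put

$$\gamma=\max_{p\in\mathcal B_1,\ \|p\|_2=1}\int|p|^2\log K_1\,d\nu .$$

Consider $\mathcal B_1^{\otimes d}$ with the product measure and $r_d=\lceil e^{\gamma'd}\rceil$. We claim that statement (i) of Corollary 1.2 holds if $\gamma'>\gamma$ and fails if $\gamma'<\gamma$.

Here $K$ is the product of the values of $K_1$ at the $d$ coordinates. Let $\gamma<\gamma''<\gamma'$. For small $s>0$, the matrix $(\int K_1^s\,\overline{e_k}e_l\,d\nu)_{k,l}$ has norm $1+s\gamma+O(s^2)<e^{s\gamma''}$. Taking tensor powers and using Markov's inequality, we see that unit functions have energy $o(1)$ on $\{K>e^{\gamma''d}\}$, uniformly. Off this set $|p|^2\le e^{\gamma''d}$, so a set of measure $O(de^{-\gamma'd})$ also carries energy $o(1)$. Thus (ii) holds.

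If $\gamma'<\gamma$, let $p$ be the $d$-th tensor power of a maximizer. By the law of large numbers for the product measure with density $|p|^2$, its energy on $\{K\le r_d/c\}$ tends to $0$ for every $c>0$. Thus (ii) fails. The sample size therefore grows at the exact exponential rate $\gamma$.
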